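# Exchanging Tapes, Symbols and Clock Speed in Real-Time Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly when the hardware of one real-time agent can replace that of another. Define the bandwidth of a tape as the clock speed times the logarithm of the alphabet size. One set of tapes supports every policy of a second set if and only if it can be divided into groups, one for each tape of the second set, with each group having at least the bandwidth of the tape it replaces. Thus bandwidth can be pooled but cannot be split. When the condition fails, there is a computable environment in which the deficient hardware loses a fixed fraction of the reward, however many states it is given. Pipelining does not help: each hardware has an agent that a pipeline, of any length, can imitate only if a single stage already satisfies the condition. We also obtain the optimal leading constant for linear-time on-line simulation between tapes with prescribed alphabets.

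**Keywords:** real-time computation, reinforcement learning, tape alphabets, pipelines, Kolmogorov complexity

## 1. Introduction

An agent whose environment does not wait is limited by its hardware. Gavane (2013) built an intelligence measure on this observation and discussed five resources of an agent: states, tapes, tape symbols, the clock, and the stages of a pipeline. That paper notes that an agent with state set $S$ and $k$ tapes over an alphabet $W$ can be rebuilt with one state and $k\lceil\log_2|W|\rceil+\lceil\log_2|S|\rceil$ binary tapes. It also shows that states and symbols cannot make up for a missing tape. We ask exactly which exchanges are possible when states are free. For instance, the formula spends ten binary tapes on five ternary ones, although $3^5<2^8$. Can a better construction recover what is lost to rounding?

Two obstructions are classical. Counting the configurations near the heads, as in Hartmanis and Stearns (1965), shows that the product of the alphabet sizes cannot be reduced at a given speed. Aanderaa (1974) showed that the number of tapes cannot be reduced. Machines with restricted alphabets were studied by Ibarra and Sahni (1975) and, in real time, by Valiev (1977). We have not had access to the latter text, and claim no novelty for separations that follow from either obstruction.

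Later work measured the cost of missing tapes. Improving on Hennie and Stearns (1966) and Paul (1982), Okechukwu (2027) proved that on-line simulation of $t$ steps of $k$ tapes by $h$ tapes takes time $\Theta(t\log t/\log\log t)$ when $2\le h<k$. These bounds leave the alphabets unrestricted, so they give no obstruction when $h\ge k$.

In this paper we give a necessary and sufficient condition for all tape counts, alphabets and rational clock speeds. It is stronger than the two classical conditions together. Four tapes with $2,2,3,3$ symbols can replace two tapes with $6$ and $6$ symbols, or with $4$ and $9$. They cannot replace two tapes with $5$ and $7$ symbols, although $35<36$. Five ternary tapes do require ten binary ones. The same condition governs pipelines. In particular, some agent with two binary tapes is not imitated by any pipeline of one-tape transducers, whatever its length, alphabets and speeds.

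Our lower bounds use the overlap method (Cook and Aanderaa, 1969; Aanderaa, 1974) in its information-theoretic form (Paul, Seiferas, and Simon, 1981). As in Okechukwu (2027), the simulated heads are given random positions at many scales. The additional step is to show that a tape which helps to follow one simulated head is of almost no use for any other, however the data are encoded.

Section 2 defines hardware and the covering condition. Section 3 proves a lemma on shared records, and Section 4 applies it to tapes. Section 5 contains the main theorems, and Section 6 concludes.

## 2. Real-Time Agents and Their Hardware

Fix a finite perception space $\mathcal P=\mathcal O\times\mathcal R$, with $\mathcal R\subset[0,1]$, and a finite action space $\mathcal A$. We assume only that each of $\mathcal O,\mathcal R,\mathcal A$ contains $0$ and $1$. In every cycle the environment supplies an observation and a reward, and the agent returns an action. Logarithms are binary, and $[k]:=\{1,\dots,k\}$.

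**Definition 1 (Hardware)** *A hardware is a tuple $H=(s;w_1,\dots,w_k)$, where the speed $s\ge1$ is rational and the $w_i\ge2$ are integers. A transducer with hardware $H$ has a deterministic finite control and $k$ initially blank, two-way infinite tapes. Tape $i$ has one head and $w_i$ symbols, including the blank.*

*In one step the transducer reads its input symbol and the scanned squares, rewrites those squares, moves each head by at most one square, changes state and emits a symbol. In cycle $t$ it makes $\lfloor st\rfloor-\lfloor s(t-1)\rfloor$ steps on the same input symbol, and the last symbol emitted is its output. An $H$-agent is such a transducer with inputs $\mathcal P$ and outputs $\mathcal A$. The set of policies of $H$-agents is $\Pi(H)$.*

For $s=1$ and equal $w_i$ these are the agents of Gavane (2013, def. 13), with the interface maps absorbed into the control. The number of states is not part of the hardware. We may therefore assume that the state records the phase of the periodic pattern of steps.

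**Definition 2 (Pipeline)** *A pipeline is a finite sequence of transducers, called stages, each with its own hardware and finite output alphabet. In each cycle a stage receives the perception and the output of the preceding stage, if any, for that cycle. The output of the last stage is the action. A pipeline imitates an agent $M$ if there is a $d\ge0$ such that, on every perception sequence and for every $t$, its action in cycle $t+d$ is the action of $M$ in cycle $t$.*

Delays between stages can be held in the finite controls, so this includes the pipelines sketched by Gavane (2013, §4).

**Definition 3 (View)** *The $\rho$-view of a pipeline between two cycles consists of the states of its stages and the contents of the squares within distance $\rho$ of each head, indexed relative to that head.*

**Definition 4 (Bandwidth and Covering)** *Let $H=(s;w_1,\dots,w_k)$ with $k\ge1$, and let $H'=(s';v_1,\dots,v_h)$. The bandwidths of their tapes are $b_i:=s\log w_i$ and $b'_j:=s'\log v_j$. The deficit of $H'$ is*

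$$g(H,H'):=\min_{G_1,\dots,G_k}\ \max_{i\in[k]}\Big(b_i-\sum_{j\in G_i}b'_j\Big),$$

*where the minimum is over pairwise disjoint, possibly empty, subsets of $[h]$. We say that $H'$ covers $H$ if $g(H,H')\le0$.*

We will use a folklore device, for which it matters here that the alphabets do not grow.

**Lemma 5 (Wide Heads)** *For any fixed $\rho$, allowing a transducer to read and rewrite in one step all squares within distance $\rho$ of its heads does not enlarge $\Pi(H)$.*

**Proof** Let $z$ be a simulated tape with its head at $c$. The real head is also at $c$. Real square $u$ holds $z(u-\rho)$ if $u<c$ and $z(u+\rho)$ if $u>c$. After reading the scanned square, the control knows $z(c-\rho),\dots,z(c+\rho)$ and does the rewriting internally. To move right, it writes $z(c-\rho)$ on square $c$. The next square then supplies the one missing symbol, $z(c+1+\rho)$. Moving left is symmetric. ■

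## 3. Prefix Complexity and Shared Records

We write $K(x\mid y)$ for conditional prefix complexity (Li and Vitányi, 2008). We need only that descriptions can be composed, and that at most $2^t$ objects have complexity below $t$ under a given condition. All words are over fixed finite alphabets, and $\|z\|$ is the length of $z$ times the logarithm of its alphabet size.

From now on $n$ is a large integer, $m:=2^n$, and $\ell\ge2^n$ is a length. Complexities are implicitly conditional on $n$ and $\ell$. Asymptotic notation refers to $n\to\infty$, uniformly in $\ell$, and "with high probability" means with probability $1-o(1)$.

Consider $k$ lists of $m$ random words, stored in an arbitrary way in not many more than $m$ records. One word is requested from each list, and a few records are consulted. The next lemma says that, for most requests, each consulted record can be credited to just one list.

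**Lemma 6** *Fix $k,h,d$ and alphabets $\Lambda_1,\dots,\Lambda_k$. Let the words $x_{i,u}\in\Lambda_i^\ell$, for $i\in[k]$ and $u\in[m]$, have joint complexity at least $\sum\|x_{i,u}\|-n$. Let $\mathcal C$ be any set of at most $n^dm$ words, called records, each of length at most $n^d\ell$.*

*Then all but an $o(1)$ fraction of the tuples $(u_1,\dots,u_k)\in[m]^k$ have the following property. For all $z_1,\dots,z_h\in\mathcal C$ there are disjoint $G_1,\dots,G_k\subseteq[h]$ such that, for every $i\in[k]$ and $E\subseteq[h]$,*

$$K(x_{i,u_i}\mid z_E)\ \ge\ \|x_{i,u_i}\|-\sum_{j\in G_i\cap E}\|z_j\|-O(\ell/n), \tag{1}$$

*where $z_E:=(z_j)_{j\in E}$.*

We reveal a small random sample of the records, together with the few records that are useful for many words. This tells little about most words, and the remaining useful records for different lists rarely coincide. Both kinds of revealing are familiar from locally decodable codes (Katz and Trevisan, 2000; Gur and Lachish, 2021). The count of minimal fragments adapts an idea of Park and Pham (2024).

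**Proof** Put each record into a set $Y$ independently with probability $\pi:=n^{-2d-2}$. For a family $\mathcal F$ of sets of at most $h$ records, a *fragment* is an inclusion-minimal member of $\{e\setminus Y:e\in\mathcal F\}$.

We first bound the expected number of fragments. For each set $Y'$ that contains a member of $\mathcal F$, fix one such member $e(Y')$. If $Z$ is a fragment for $Y$, then $Y':=Y\cup Z$ contains a member of $\mathcal F$, and $e(Y')\setminus Y\subseteq Z$. Minimality forces equality, so $Z\subseteq e(Y')$. The pair $(Y',Z)$ determines $Y$, and $\Pr(Y)=\Pr(Y')((1-\pi)/\pi)^{|Z|}$. Hence the expected number of fragments is at most

$$\sum_{Y'}\Pr(Y')\sum_{Z\subseteq e(Y')}\Big(\frac{1-\pi}{\pi}\Big)^{|Z|}\ \le\ \pi^{-h}. \tag{2}$$

Choose a constant integer $c$ such that every conditional complexity of every $x_{i,u}$ is at most $c\ell$. For integers $0\le\theta\le cn$, define

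$$\mathcal F_{i,u,\theta}:=\{e\subseteq\mathcal C:\ |e|\le h,\ K(x_{i,u}\mid e)\le\theta\ell/n\}.$$

Let $U_{i,u}$ be the union, over all $\theta$, of all fragments of $\mathcal F_{i,u,\theta}$. By (2) and Markov's inequality, we can fix $Y$ so that

$$|Y|\le3mn^{-d-2}\qquad\text{and}\qquad\sum_{i,u}|U_{i,u}|\le Qm,$$

where $Q:=3kh(cn+1)\pi^{-h}$ is polynomial in $n$.

Call a record *popular* if it lies in more than $\sqrt m$ of the sets $U_{i,u}$. At most $Q\sqrt m$ records are popular. Let $y$ list the records that are popular or belong to $Y$. Then $K(y)=O(m\ell/n^2)$.

Call $(i,u)$ *weak* if $K(x_{i,u}\mid y)<\|x_{i,u}\|-\ell/n$, and suppose that $t$ pairs are weak. We can describe all the words by giving $y$, a table of the weak pairs, shortest programs for their words given $y$, and the other words literally. Comparing with the assumed joint complexity gives

$$t\ell/n\le O(m\ell/n^2)+O(m)+n,$$

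so $t=O(m/n)$.

Discard a tuple if some $(i,u_i)$ is weak. This removes an $O(1/n)$ fraction. Also discard it if two of the sets $U_{i,u_i}$ share a record that is not popular. This removes at most $Qm\cdot\sqrt m\cdot m^{k-2}=o(m^k)$ tuples.

For a remaining tuple and any $z_1,\dots,z_h$, let $G_i$ consist of those $j$ for which $z_j$ lies in $U_{i,u_i}$ and is not popular. These sets are disjoint. Fix $i$ and $E$, and put $x:=x_{i,u_i}$, $e:=\{z_j:j\in E\}$ and $\theta:=\lceil nK(x\mid e)/\ell\rceil$. The set $e\setminus Y$ contains a fragment $e'\setminus Y$ with $e'\in\mathcal F_{i,u_i,\theta}$. Each record of $e'$ is therefore either listed in $y$ or equal to some $z_j$ with $j\in G_i\cap E$. Pointing to the former and spelling out the latter gives

$$\|x\|-\ell/n\ \le\ K(x\mid y)\ \le\ \sum_{j\in G_i\cap E}\|z_j\|+\theta\ell/n+O(\log\ell).$$

Since $\theta\ell/n\le K(x\mid z_E)+\ell/n+O(1)$, this proves (1). ■

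## 4. Scans

Lemma 6 concerns a fixed memory, whereas an agent can rearrange its tapes. We therefore read the data in a pattern that is unpredictable at $n$ different scales. At one of these scales, rearrangement will be negligible. The pattern also keeps all heads moving together almost all the time, so that no constant factor is lost.

**Definition 7 (Scan)** *Let $N:=n^2m$, $\ell_0:=n2^n$ and $\ell_r:=(N+m)^r\ell_0$. Draw independent uniform data words $x_i\in\Lambda_i^{\ell_n}$ for $i\in[k]$, and place a pointer at the start of each. A block is a piece of $\ell_0$ letters. A joint move advances every pointer by one block, and a solo move advances one pointer by one block.*

*A segment of level $0$ is a joint move. A segment of level $r+1$ draws fresh independent uniform offsets $u_1,\dots,u_k\in[m]$ and consists of:*

1. *solo moves that advance each pointer $i$ by $u_i\ell_r$ letters;*
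2. *$N$ segments of level $r$, called its children;*
3. *solo moves that advance each pointer $i$ by $(m-u_i)\ell_r$ letters.*

*A scan is a segment of level $n$.*

A segment $J$ of level $r$ passes a subword $x_i(J)$ of length $\ell_r$ in each data word. Since $(1+n^{-2})^{-r}\ge1-1/n$, at most $\ell_r/n$ of these letters are passed in solo moves. The sequence of moves in $J$ can be described in $O(\ell_r/\ell_0)$ bits. The number of segments of level $r$ is

$$N^{n-r}\ge(1-1/n)\,\ell_n/\ell_r. \tag{3}$$

**Definition 8 (Follower)** *A follower consists of $h$ tapes, with fixed alphabet sizes $v_1,\dots,v_h$, that are operated during a scan. Their initial contents, writes and unit head movements may depend arbitrarily on the data, the offsets and further independent randomness, subject to two conditions:*

1. *each tape makes at least one step per move and at most $C\ell_n$ steps in all, for a constant $C$;*
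2. *the contents and head positions at the start of a segment do not depend on the offsets of that segment.*

*A step visits the square that it scans. Let $S_j(J)$ be the number of steps of tape $j$ during $J$. The intake $z_j(J)$ is the content, at the start of $J$, of the squares of tape $j$ within distance $n^2$ of a square visited during $J$.*

**Lemma 9** *For every follower there is a level $r<n$ with the following property. Put $\ell:=\ell_r$ and choose $J$ uniformly among the segments of level $r$. With high probability there are disjoint $G_1,\dots,G_k\subseteq[h]$ such that, for every $i\in[k]$ and $E\subseteq[h]$,*

$$K(x_i(J)\mid z_E(J))\ \ge\ \ell\log|\Lambda_i|-\sum_{j\in G_i\cap E}S_j(J)\log v_j-o(\ell). \tag{4}$$

*The error terms depend only on $k$, $h$, $C$ and the alphabets.*

**Proof** For a segment $J$ with parent $I$, let $\omega(J)$ count the squares that are visited in $J$ and were already visited in $I$ before $J$. Charge each such square to the first step of $J$ that visits it. Then $J$ is the largest segment containing that step but not the previous visit to the square. No step is charged twice, so $\sum_J\omega(J)\le hC\ell_n$.

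Choose a level $r<n$ whose expected share of this sum is at most $hC\ell_n/n$. By (3), a random $J$ of that level and its parent $I$ satisfy

$$\mathbb E\,\omega(J)=O(\ell/n),\qquad \mathbb E\,S_j(J)=O(\ell),\qquad \mathbb E\,S_j(I)=O(n^2m\ell).$$

By Markov's inequality, with high probability we have, for all $j$,

$$\omega(J)\le\ell/\sqrt n,\qquad S_j(J)\le n\ell,\qquad S_j(I)\le n^3m\ell. \tag{5}$$

Suppose that $J$ is child number $t$ of $I$. Cut $x_i(I)$ into pieces of length $\ell$, and let $x_{i,u}$ be piece number $u+t$, for $u\in[m]$. Then $x_i(J)=x_{i,u_i}$, where the $u_i$ are the offsets of $I$. The $km$ pieces are independent and uniform, and do not depend on these offsets. They satisfy the complexity hypothesis of Lemma 6 with probability at least $1-2^{-n}$.

Fix all randomness except the offsets of $I$, and assume that this hypothesis holds. The tapes at the start of $I$ are now fixed. Mark every $(\ell/n)$th square of each tape. As records, take the contents at that time of all intervals that have marked endpoints, have length at most $2n\ell$, and lie within distance $2n^3m\ell$ of the head. There are $O(n^6m)$ records. Lemma 6 applies with $d=7$, so with high probability the offsets of $I$ have the property stated there.

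Assume this property and (5). Extend the interval of the intake $z_j(J)$ to the nearest marks, and let $z_j$ be the corresponding record. Then

$$\|z_j\|\le S_j(J)\log v_j+O(\ell/n).$$

The intake agrees with this record except on squares visited in $I$ before $J$. Within the intake, those squares form an interval of length at most $\omega(J)+2n^2$. Hence $K(z_j(J)\mid z_j)=O(\ell/\sqrt n)$, and so

$$K(x_i(J)\mid z_E)\le K(x_i(J)\mid z_E(J))+o(\ell).$$

Now (4) follows from (1). ■

## 5. Theoretical Results

Throughout this section $H$ and $H'$ are as in Definition 4. We begin with the positive direction.

**Theorem 10** *If $H'$ covers $H$, then $\Pi(H)\subseteq\Pi(H')$.*

**Proof** Choose an integer $q\ge1$ such that $a:=sq$ and $a':=s'q$ are integers. Move the tapes of each group $G_i$ in unison, as one tape with $V_i:=\prod_{j\in G_i}v_j$ symbols. Covering gives $V_i^{a'}\ge w_i^a$. We can therefore cut simulated tape $i$ into pieces of $a$ squares and encode each injectively in $a'$ squares, sending blanks to blanks. The code of the piece containing square $u$ contains square $\lfloor ua'/a\rfloor$.

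Divide time into periods of $q$ cycles. Let $u_t$ be the simulated head position after $t$ periods, and put $c_t:=\lfloor u_ta'/a\rfloor$ and $c_{-1}:=c_0=0$. Then $|c_t-c_{t-1}|\le a'$. During period $t+1$, move the real head from $c_{t-1}$ to $c_t$. The code of every square needed in that period stays within distance $3a'$ of the real head, and all the relevant displacements fit in the finite control. By Lemma 5, the first real step of each cycle can carry out all simulated steps of that cycle. ■

For the converse we use one agent for each hardware. Fix an integer $q\ge1$ such that $sq$ is an integer. A *letter* on tape $i$ occupies $sq$ squares, so the set $\Lambda_i$ of letters satisfies $\log|\Lambda_i|=qb_i$.

**Definition 11 (The Agent $M_H$)** *The control of $M_H$ holds a flag, initially $1$, and a question $(i,\alpha)$ with $\alpha\in\Lambda_i$. The answer is $1$ if the current letter of tape $i$ is $\alpha$, and $0$ otherwise. The agent obeys the following commands.*

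| Command | Effect |
|---|---|
| $\mathsf{go}$ | Move every head one letter to the right. |
| $\mathsf{left}_i$, $\mathsf{right}_i$ | Move head $i$ by one letter. |
| $\mathsf{left?}_i$, $\mathsf{right?}_i$ | Do the same if the flag is $1$. |
| $\mathsf{write?}_{i,\alpha}$ | If the flag is $1$, replace the current letter of tape $i$ by $\alpha$. |
| $\mathsf{ask}_{i,\alpha}$ | Set the question to $(i,\alpha)$. |
| $\mathsf{test}$ | Set the flag to $0$ if the answer is $0$. |
| $\mathsf{wake}$ | Set the flag to $1$. |

*It ignores rewards and treats every nonzero observation as $1$. At a command boundary, a $0$ starts $\mathsf{go}$, which lasts $q$ cycles and is sent as $0^q$. A $1$ starts a word of fixed length, long enough to name and execute any other command. Unused words have no effect. Throughout a command, the action is the answer as it stood when the command began.*

By Lemma 5, $M_H$ is an $H$-agent. In the scans that we send to it, a segment of level $r$ will last $(1+o(1))q\ell_r$ cycles. For follower tapes of bandwidths $b'_j$, inequality (4) then becomes

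$$K(x_i(J)\mid z_E(J))\ \ge\ q\ell\Big(b_i-\sum_{j\in G_i\cap E}b'_j\Big)-o(\ell). \tag{6}$$

**Theorem 12** *For each $H$ there is a computable environment $\mu_H$, whose observations do not depend on the actions, in which $M_H$ receives reward $1$ in every cycle. For every $H'$ that does not cover $H$ there is an $\varepsilon>0$, depending only on $H$ and $H'$, such that every $H'$-agent satisfies*

$$\limsup_{t\to\infty}\ \frac1t\,\mathbb E\big[\text{total reward from }\mu_H\text{ in the first }t\text{ cycles}\big]\ \le\ 1-\varepsilon.$$

The environment asks random questions about the letters passing under the heads. An agent that rarely errs must be ready for almost every question, so its intakes nearly determine the data. This conflicts with (6). The proof must also account for the information carried by the rewards.

**Proof** A *mistake* is an action different from that of $M_H$ on the same observations. The reward is $0$ in the cycle after a mistake and $1$ otherwise.

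The observations come in rounds. A round of order $n$ draws data words, writes them on the tapes of $M_H$, returns the heads to their first letters, and performs a scan. A solo move on tape $i$ is $\mathsf{right}_i^{\ell_0}$. A joint move consists of $\ell_0/n$ *quizzes*. A quiz is an $\mathsf{ask}$ command, drawn independently and uniformly from the $D:=\sum_i|\Lambda_i|$ possibilities, followed by $\mathsf{go}^n$.

A segment of level $r$ lasts a fixed number $\tau_r=(1+O(1/n))q\ell_r$ of cycles. The whole round lasts a fixed number $L_n\le c\tau_n$ of cycles, where $c$ depends only on $H$. For $n=2,3,\dots$, the environment plays $L_{n+1}$ rounds of order $n$. Every random choice is uniform on a computable finite set, so $\mu_H$ is computable.

Let $T$ be an $H'$-agent, with $g:=g(H,H')>0$. Condition on any history before a round of large order $n$. During the scan the tapes of $T$ form a follower. Take $r$ and $J$ from Lemma 9, and write $\tau:=\tau_r$. By (6), with high probability some $i$ satisfies

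$$K(x_i(J)\mid z_{[h]}(J))\ \ge\ (g-o(1))\tau. \tag{7}$$

For each quiz in $J$ and each of the $D$ questions, consider the run of $T$ through that quiz if that question were asked, with all earlier events unchanged. Call this run a *trial*. One trial of each quiz is the real run. Let $F$ be the number of mistakes in all trials of $J$. Each question is uniform and independent of the past, so the expected number of real mistakes in $J$ is at least $\mathbb EF/D$.

Given the intakes, we describe $x_i(J)$ by the following items.

1. The state of $T$, the head positions in the intakes and the first reward of $J$. This takes $O(\log\ell)$ bits.
2. The commands of $J$, the letters passed in solo moves and the rewards earned in solo moves. This takes $O(\ell/n)$ bits.
3. The positions of the $F$ mistakes among the at most $D\tau$ trial cycles, each with the correct action. This takes at most $D\tau\,\psi(F/(D\tau))+O(\log\ell)$ bits, where $\psi(\eta):=\eta-\eta\log\eta-(1-\eta)\log(1-\eta)$.

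A trial lasts $O(n)$ steps and starts at squares visited by the real run, so it stays inside the intakes. The three items therefore let us run $T$ through $J$ and through every trial, supplying the proper rewards. They also give the correct action in every trial cycle. We obtain the answer to every question at every $\mathsf{go}$, and hence every letter passed in a joint move.

Comparison with (7) gives $\psi(F/(D\tau))\ge g/D-o(1)$ with high probability. Choose $\eta>0$ such that $\psi\le g/(2D)$ on $[0,\eta]$. Then $F\ge\eta D\tau$ with high probability, so $J$ contains at least $(1-o(1))\eta\tau$ real mistakes in expectation.

By (3), every round of sufficiently large order contains at least $\eta L_n/(2c)$ mistakes in expectation. An unfinished round of order $n\ge3$ is a vanishing fraction of the elapsed time, since at least $L_nL_{n-1}$ cycles precede it. The theorem follows with $\varepsilon:=\eta/(2c)$. ■

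In particular, $T$ is strictly suboptimal in $\mu_H$ for every positive summable discount function. The case $h=k-1$ thus contains Theorem 17 of Gavane (2013).

**Corollary 13** *Let $H$ and $H'$ each have at least one tape.*

1. *$\Pi(H)\subseteq\Pi(H')$ if and only if $H'$ covers $H$.*
2. *At equal speeds, $h$ tapes with $v$ symbols support every policy of $k$ tapes with $w$ symbols if and only if $h\ge k\lceil\log_v w\rceil$.*
3. *$\Pi(H)=\Pi(H')$ if and only if $H$ and $H'$ have the same multiset of bandwidths.*

**Proof** The first statement combines Theorems 10 and 12. For the second, each group needs $\lceil\log_vw\rceil$ tapes. For the third, the groups of a covering are nonempty, so mutual covering forces $h=k$ and makes every group a singleton. It also forces equal total bandwidths, so every inequality in the covering is an equality. The converse is immediate. ■

So the term $k\lceil\log_2|W|\rceil$ in Gavane's conversion is optimal, even if the binary agent may have any number of states. We next turn to pipelines.

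**Theorem 14** *If a pipeline imitates $M_H$, then the hardware of one of its stages covers $H$.*

Conversely, a covering stage suffices by Theorem 10, since later stages can pass its output along. For the lower bound, we first bring several copies of the pipeline into situations that the earlier stages cannot tell apart. The flag then lets one input drive the copies independently. All copies share the tapes of the earlier stages, and by Lemma 9 each shared tape helps only one copy. With enough copies, one is left with only its last stage.

**Proof** A *program* is a finite sequence of commands, sent with reward $1$ in every cycle. The *$\lambda$-signature* of $M_H$ after a program is the $k$-tuple of words formed by the $\lambda$ letters to the left of each current letter. We prove the following claim by induction on the number of stages.

*Claim. Suppose that no stage of a pipeline $P$ covers $H$. For every $R$ there is a $\lambda$ such that, for every $\rho$, some $R$ programs leave $P$ with the same $\rho$-view and leave $M_H$ with pairwise different $\lambda$-signatures.*

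With no stages the view is empty, and it suffices to write $R$ different words. Otherwise, let $P$ consist of a pipeline $A$ followed by a stage $B$ with deficit $g>0$. Given $R$, choose $\lambda$ such that

$$\lceil\log R\rceil/\lambda<qg. \tag{8}$$

Suppose the claim fails for this $\lambda$. Then there is a $\rho$ such that each $\rho$-view of $P$ occurs, over all programs, with fewer than $R$ different $\lambda$-signatures. The table of these signatures is a fixed finite object.

Let $R'$ be one more than the number of tapes of $A$. Let $\lambda'$ be given by the claim for $A$ and $R'$. For large $n$, choose $R'$ programs that leave $A$ with the same $(n\ell_n)$-view and leave $M_H$ with different $\lambda'$-signatures $\sigma_1,\dots,\sigma_{R'}$. These produce $R'$ *copies* of the pair $(P,M_H)$. We send the same continuation to all of them.

Let $\mathsf{select}(\kappa)$ be the following program of constant length. It begins with $\mathsf{wake}$. On each tape it then walks $\lambda'$ letters to the left, compares them with $\sigma_\kappa$ using $\mathsf{ask}$ and $\mathsf{test}$, and walks back, using unconditional moves. If every copy has its original signature, this leaves the flag equal to $1$ in copy $\kappa$ alone.

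Draw data words $x_{\kappa,i}\in\Lambda_i^{\ell_n}$ for $\kappa\in[R']$ and $i\in[k]$. For each $\kappa$ in turn, send $\mathsf{select}(\kappa)$ and load that copy with conditional commands. On tape $i$, starting at the current letter, write the blocks of $x_{\kappa,i}$, each followed by the $i$th word of $\sigma_\kappa$, and return the head.

Now perform a scan of all $kR'$ words. A joint move is $\mathsf{go}^{\ell_0+\lambda'}$. A solo move on $(\kappa,i)$ is $\mathsf{select}(\kappa)$ followed by $(\mathsf{right?}_i)^{\ell_0+\lambda'}$. After every move, each copy again has its original signature. A segment of level $r$ lasts $(1+o(1))q\ell_r$ cycles.

The continuation takes $O(\ell_n)$ cycles, and the views of $A$ agreed to radius $n\ell_n$. For large $n$, therefore, $A$ behaves identically and has identical intakes in all copies. Form a follower from the tapes of $A$ in one copy and the tapes of $B$ in all copies. Let $E_\kappa$ consist of the tapes of $A$ and those of $B$ in copy $\kappa$.

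Take a level, an outcome and a segment $J$ for which Lemma 9 supplies disjoint groups $G_{\kappa,i}$. Since $A$ has fewer than $R'$ tapes, there is a $\kappa$ none of whose groups contains a tape of $A$. The sets $G_{\kappa,i}\cap E_\kappa$ are then disjoint sets of tapes of one copy of $B$. By (6), some $i$ satisfies

$$K(x_{\kappa,i}(J)\mid z_{E_\kappa}(J))\ \ge\ qg\ell-o(\ell). \tag{9}$$

On the other hand, the states, head positions and commands for $J$ take $o(\ell)$ bits. With these and the intakes we can run copy $\kappa$ of $P$ through $J$. Since $n^2>\rho$, we obtain its $\rho$-view at every command boundary. After $\lambda$ consecutive $\mathsf{go}$ commands, a further $\lceil\log R\rceil$ bits select the signature from the table and so identify the letters just passed. This accounts for all letters except those in solo moves and fewer than $\lambda$ per block, which we spell out in $o(\ell)$ bits. Thus

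$$K(x_{\kappa,i}(J)\mid z_{E_\kappa}(J))\ \le\ \ell\lceil\log R\rceil/\lambda+o(\ell).$$

This contradicts (8) and (9), and proves the claim.

Finally, suppose that $P$ imitates $M_H$ with delay $d$ and has no covering stage. Apply the claim with $R=2$. Two different $\lambda$-signatures lead $M_H$ to different actions on a suitable common continuation, consisting of at most $\lambda$ left moves, an $\mathsf{ask}$ and a $\mathsf{go}$. Choose $\rho$ larger than the number of steps any stage can make during such a continuation and $d$ further cycles. Equal $\rho$-views then force equal actions of $P$ throughout, a contradiction. ■

Our last result allows the simulator to distribute its time freely. An *instruction* tells each of $k$ tapes what to write, if anything, and how to move. Its *reply* is the tuple of symbols scanned when it arrives. An *on-line simulator* may spend any positive number of steps on an instruction, and receives the next one as soon as it replies. Its *slowdown* is $\limsup_{t\to\infty}\mathrm{time}(t)/t$, where $\mathrm{time}(t)$ is its largest total number of steps on $t$ instructions.

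**Theorem 15** *Let $h\ge k\ge1$. Among on-line simulators of tapes with $w_1,\dots,w_k$ symbols by tapes with $v_1,\dots,v_h$ symbols, the infimum of the slowdown is $\max(1,\beta)$, where*

$$\beta:=\min_{G_1,\dots,G_k}\ \max_{i\in[k]}\ \frac{\log w_i}{\sum_{j\in G_i}\log v_j}$$

*and the minimum is over disjoint nonempty subsets of $[h]$.*

**Proof** For every rational $s'\ge\max(1,\beta)$, the hardware $(s';v_1,\dots,v_h)$ covers $(1;w_1,\dots,w_k)$. The proof of Theorem 10 works for any finite input and output alphabets, which gives the upper bound.

The slowdown is at least $1$ by definition. Suppose that $\mathrm{time}(t)\le ct$ for all large $t$, and fix an integer $f\ge1$. Taking single symbols as letters, write $k$ random data words in parallel. Then perform $f$ scans with independent offsets, alternately leftwards and rightwards, with one instruction before each scan to turn around. Each move takes $\ell_0$ instructions, so there are $(1+o(1))(f+1)\ell_n$ instructions in all.

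In each scan the simulator's tapes form a follower. Take $J$ from Lemma 9, and let $S$ be the number of steps spent on it. If $S\le\beta\ell$, then the state, the head positions in the intakes and the moves of $J$ take $o(\ell)$ bits. Together with the intakes they determine the replies, and hence every $x_i(J)$. In that case (4) gives

$$S\sum_{j\in G_i}\log v_j\ \ge\ \ell\log w_i-o(\ell)\qquad\text{for all }i.$$

So in either case $S\ge(\beta-o(1))\ell$ with high probability. By (3), each scan takes at least $(\beta-o(1))\ell_n$ steps in expectation. Hence $c(f+1)\ge\beta f$, and letting $f\to\infty$ gives $c\ge\beta$. ■

## 6. Conclusion

When states are free, the policies available to a real-time agent are determined by the bandwidths of its tapes, and they determine those bandwidths in turn. Clock speed and alphabet size are interchangeable, and several tapes can do the work of one. Surplus bandwidth on one tape cannot be lent to another, and inadequate stages cannot be combined into an adequate pipeline.

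These results concern policies and long-run reward. They do not separate the suprema of the discounted intelligence measure over different hardware, since agents without tapes already approach its maximum (Gavane, 2013, thm. 15). We have not determined the best margin $\varepsilon$ in Theorem 12, and Theorem 14 gives no such margin for pipelines. A pipeline that accepts occasional mistakes can use the resulting rewards to signal from its last stage to its first, and we leave open how much it can gain in this way.
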